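# Subject Reduction beyond Semi-generic Logic Programs: Deciding Type Unifiability at Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polymorphically typed logic program has subject reduction for a query if the type equations of every derivation skeleton are unifiable. Deransart and Smaus called this property *type unifiability* and proved it for *semi-generic* programs and queries. We define the *rank* of a skeleton, which counts the rounds in which type constructors with several arguments have to be decomposed. For each fixed $d$, we show that it is decidable whether all skeletons have unifiable type equations and rank at most $d$. Already for $d=0$, this condition properly extends semi-genericity, and it coincides with type unifiability when all constructors have arity at most one. If there are at least two unary constructors, the problem is coNEXPTIME-complete, and it is coNP-complete under any fixed bound $k\ge3$ on the number of type parameters per clause and per predicate. With a constructor of arity at least two and no bound on the rank, type unifiability for a given query is undecidable. We also show that, when the function symbols may vary, type unifiability is the weakest condition on clause types that guarantees subject reduction.

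**Keywords:** logic programming, prescriptive types, subject reduction, head condition, type unifiability, decidability

## 1 Introduction

A prescriptive type system lets a logic program be checked once and then run without types. This relies on *subject reduction*: resolution must not lead from well-typed queries to ill-typed ones. For parametric polymorphism [13], the usual guarantee is the *head condition* [8], which forbids a clause head to specialise the declared type of its predicate.

Deransart and Smaus [2] traced this guarantee to a more general property. Each way of combining clauses into a skeleton gives a set of equations between types, and subject reduction follows if all these sets are unifiable. They proved this *type unifiability* for a decidable class, the *semi-generic* programs and queries. They also gave type unifiable programs outside that class and asked for a condition covering them. They conjectured that type unifiability and subject reduction are undecidable.

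The first aim of this paper is a much larger decidable class. We place no restriction on the direction in which type information flows, on the sharing of parameters, or on unary constructors such as `list`. We only bound by $d$ the number of rounds in which constructors such as `pair` are decomposed. The resulting condition, *$d$-unifiability*, guarantees subject reduction and includes semi-genericity (Thm. 3), and it is decidable (Thm. 9). It covers the programs left open in [2]. If all constructors have arity at most one, it is exactly type unifiability.

The second aim is to find the limits of such conditions. No condition that depends only on the types of the clauses can accept more than type unifiability does (Prop. 10). With a constructor of arity at least two, type unifiability for a given query is undecidable (Thm. 11); this follows quickly from [3]. With two unary constructors, our complexity bounds are tight (Thm. 12).

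To our knowledge, semi-genericity was the most general decidable condition proposed for this type system. Related results concern subtyping, where one uses modes [19] or the head condition together with constraint resolution [6]. Semi-unification is also decidable for unary symbols [10], but it asks for a solution of one finite system, whereas here infinitely many systems must each have a solution.

Our main technical step is a search for mismatched brackets in a language given by a grammar. For context-free languages, inclusion in the Dyck language [20], or in its set of prefixes [11], is decidable in polynomial time. Dyck inclusion for context-bounded multi-pushdown systems is coNP-complete [1]. We need inclusion in the set of *factors* of Dyck words, for multiple context-free languages. Our lower bound shows that this is coNP-hard already for context-free ones.

Section 2 fixes the notation. Section 3 introduces the condition, and Section 4 decides it. Section 5 asks how much further one can go, and Section 6 concludes.

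## 2 Preliminaries

We use the framework of [2]. A vector $o_1,\dots,o_m$ is written $\bar o$.

### 2.1 Typed Programs and Skeletons

**Types** are terms built from **parameters** and a fixed finite set $\mathcal K$ of **constructors**. Each predicate has a declared vector of argument types. Each function symbol has a declared type $\bar\tau\to\tau$, where all parameters of $\bar\tau$ occur in $\tau$. An expression is well-typed under an assignment of types to its variables if each occurrence of a symbol is used at an instance of its declared type. Programs and queries are finite and well-typed. Each clause then has a most general type, which lists the argument types of its atoms.

A **skeleton** $S$ for a program $P$ and a query $Q$ is a finite ordered tree whose root is labelled $\mathtt{go}\leftarrow Q$. A node labelled with a clause has one child per body atom. That child is either an **incomplete** leaf, or is labelled with a renamed clause of $P$ for the predicate of the atom. In the second case it is **complete**, and we equate its head with the atom. If these equations have a most general unifier $\theta$, then $S$ is **proper**.

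$P$ has **subject reduction** wrt. a set of queries if, for every proper skeleton for one of these queries, a single variable typing makes all its atoms, instantiated by $\theta$, well-typed. This implies that all derived queries are well-typed [2, Thm. 7].

Let the declared type $\bar\tau$ of $p$ have parameters $u_1,\dots,u_j$. We represent an occurrence of $p$ at type $\bar\tau\Theta$ by $p(u_1\Theta,\dots,u_j\Theta)$. Doing this throughout the most general type of a clause gives its **type clause**. For example, the recursive clause of `append` has the type clause $\mathtt{app}(U)\leftarrow\mathtt{app}(U)$.

Replace the clauses of a skeleton $S$ by their type clauses, renamed apart. Let $E(S)$ equate the arguments of each body atom with those of the head of the corresponding complete child. This set has the same unifiers as the equations of the type skeleton in [2]. We call $(P,Q)$ **type unifiable** if $E(S)$ is unifiable for every skeleton $S$, proper or not.

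**Theorem 1** [2, Thm. 8]. *If $(P,Q)$ is type unifiable, then $P$ has subject reduction wrt. $\{Q\}$.*

To define semi-genericity [2, Def. 11], divide the argument positions of each predicate into *head-generic* and *body-generic* ones. In the most general type of a clause, let $\bar\tau_0$ fill the head-generic positions of the head. Let $\bar\sigma_i$ and $\bar\tau_i$ fill the head-generic and body-generic positions of the $i$th body atom. The clause is **semi-generic** if

- each $\bar\tau_i$ is a variant of the corresponding part of the declared type,
- no two of the $\bar\tau_i$ share a parameter, and
- $\bar\sigma_i$ shares no parameter with $\bar\tau_j$ for $j\ge i$.

As in the proof of [2, Thm. 10], all three conditions refer to the most general type. A program is semi-generic if all its clauses are, and a query $Q$ is semi-generic if $\mathtt{go}\leftarrow Q$ is.

### 2.2 Results Used

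**(R1)** [4] A nonnegative integer combination of vectors in $\mathbb Z^r$ with entries of absolute value at most $M\ge1$ is a nonnegative integer combination of at most $2r\log_2(4rM)$ of them.

**(R2)** [14] If a system of linear equations and inequalities with integer coefficients is solvable in $\mathbb N$, it has a solution whose binary length is polynomial in that of the system.

**(R3)** [7, 16]; see [12]. A *composition system* defines a sequence of words. Each is empty, a letter, the concatenation of two earlier words, or a factor of an earlier word specified by positions in binary. Equality of two words so defined is decidable in polynomial time.

**(R4)** [3] Given an untyped clause $p(l)\leftarrow p(r)$ and a goal $p(g)$, it is undecidable whether the derivation of the goal with this clause is finite.

**(R5)** [21]; see [17, Thms. 1 and 3]. Consider tiling an $M\times M$ square with given edge-coloured tiles so that adjacent edges agree, the border is white, and the top left tile is a prescribed one. This problem is NP-complete for $M$ in unary, and NEXPTIME-complete for $M$ in binary.

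## 3 A Condition for Subject Reduction

### 3.1 The Rank of a Skeleton

The **vertices** of a skeleton $S$ are the parameters of its type clauses, together with all occurrences of non-parameter types in these clauses, including nested occurrences. A vertex $K(v_1,\dots,v_m)$ has the **children** $v_1,\dots,v_m$. It is a **fork** if $m\ge2$. Each equation of $E(S)$ relates two vertices.

**Definition 1.** Let $\equiv_{-1}$ be equality of vertices. For $j\ge0$, let $\equiv_j$ be the least equivalence that relates

1. the two sides of each equation of $E(S)$,
2. each vertex with a unary constructor and its child, and
3. the $i$th children of any two forks $u\equiv_{j-1}v$, whenever both exist.

$S$ has **rank at most $d$** if $u\equiv_d v$ implies $u\equiv_{d-1}v$ for all forks $u,v$.

The relations $\equiv_j$ grow with $j$, and they are constant from $j=d$ on if the rank is at most $d$. Rank $0$ means that no two distinct forks meet.

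**Definition 2.** $(P,Q)$ is **$d$-unifiable** if every skeleton $S$ for $(P,Q)$ has rank at most $d$ and $E(S)$ is unifiable.

Let $\tau^\circ$ be the type $\tau$ with all unary constructors deleted. The **fork depth** of $\tau$ is the largest number of constructors of arity at least two on a branch of $\tau$. It depends only on $\tau^\circ$.

**Lemma 2.** *If $\Theta$ unifies $E(S)$ and $u\equiv_j v$, then $(u\Theta)^\circ=(v\Theta)^\circ$.*

**Proof:** Use induction on $j$. The claim is clear for pairs of the first two kinds. If it holds for two forks, it holds for their corresponding children. ∎

### 3.2 Programs that Meet the Condition

**Theorem 3.** *Let $d\ge0$. Every program $P$ has subject reduction wrt. the set of queries $Q$ for which $(P,Q)$ is $d$-unifiable. Moreover, $(P,Q)$ is $d$-unifiable in each of the following cases.*

1. *$P$ and $Q$ are semi-generic.*
2. *$(P,Q)$ is type unifiable, and its type clauses contain only constructors of arity at most one.*
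3. *For every skeleton $S$, some unifier of $E(S)$ gives all vertices fork depth at most $d$.*

**Proof:** The first statement follows from Thm. 1.

(1) Let $p$ occur in a clause body. A parameter of its declared type cannot occur in both kinds of position, since $\bar\sigma_i$ and $\bar\tau_i$ would then share a parameter. So each equation of $E(S)$ has the form $x=\tau$, where $x$ is a parameter from a head-generic position of a head or a body-generic position of a body atom. Say that the equation *defines* $x$. By the first two conditions of semi-genericity, no parameter is defined twice.

Traverse $S$ depth-first from left to right. List the head-generic equations when entering a node and the body-generic ones when leaving it. By the third condition, each parameter on the right of an equation is defined earlier or not at all. Hence $E(S)$ is unifiable.

Now draw an arc from $x$ to $\tau$ for each equation, and from each unary vertex to its child. The connected components are the $\equiv_0$-classes. Every vertex has at most one outgoing arc, and forks have none. A component with $m$ vertices has at least $m-1$ arcs, so it contains at most one fork. Thus the rank is $0$.

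(2) There are no forks, so the rank is $0$.

(3) Let $h(v)$ be the fork depth of $v$ under the unifier, and let $\equiv$ be the union of all $\equiv_j$. By Lemma 2, $h$ is constant on $\equiv$-classes. We show by induction on $j\ge-1$ that $u\equiv v$ and $h(u)\ge d-j$ imply $u\equiv_jv$.

For $j=-1$ this is vacuous. For $j\ge0$, join $u$ to $v$ by a chain of generating pairs of $\equiv$. A pair of the third kind comes from forks $u'\equiv v'$ with $h(u')\ge d-j+1$. By induction $u'\equiv_{j-1}v'$, so the pair lies in $\equiv_j$.

Since forks have $h\ge1$, the case $j=d-1$ gives the bound on the rank. ∎

The next example is the one left open in [2, Ex. 6].

**Example 1.** Let $\mathcal K=\{\mathtt t/1,\mathtt{int}/0\}$, with function symbols $\mathtt c:\ \to \mathtt t(U)$, $\mathtt g:U\to \mathtt t(U)$ and $\mathtt f:\mathtt t(\mathtt t(U))\to \mathtt t(U)$. The following program computes $\mathtt f^i(\mathtt g^i(\mathtt c))$. The second argument of each predicate has declared type $\mathtt t(U)$, and the others have type `int`. The type clauses are on the right.

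```
fgs1(I,Y)     <- fs1(I,Y,I).       % fgs1(U)   <- fs1(U)
fs1(I,f(X),J) <- fs1(I-1,X,J).     % fs1(U)    <- fs1(t(U))
fs1(0,X,J)    <- gs1(J,X).         % fs1(U)    <- gs1(U)
gs1(J,g(X))   <- gs1(J-1,X).       % gs1(t(U)) <- gs1(U)
gs1(0,c).                          % gs1(U)
```

The second program of that example has the type clauses

```
fgs2(U) <- fs2(U).     fs2(U) <- fs2(t(U)).     fs2(U) <- gs2(U,V).
gs2(U,V) <- gs2(U,t(V)).                        gs2(U,U).
```

Neither program is semi-generic [2]. For the queries `fgs1(i,Y)` and `fgs2(i,Y)`, all type equations have the form $\mathtt t^l(x)=\mathtt t^m(y)$, and the graph they form on the parameters has no cycle. So they have a solution $x\mapsto\mathtt t^{n_x}(W)$, and both pairs are $0$-unifiable. The third program of that example meets the head condition, so it is covered by Thm. 3(1).

## 4 Deciding the Condition

We first describe why a system of equations with unary symbols can fail, and reduce skeletons of bounded rank to such systems. We then search all skeletons at once by means of a grammar.

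### 4.1 Word Graphs

A **word graph** over an alphabet $A$ is a finite multigraph with undirected $\varepsilon$-edges and directed edges $u\xrightarrow{a}v$, where $a\in A$. A **solution** assigns a word $\eta(v)\in A^*$ to each vertex, with $\eta(u)=\eta(v)$ for each $\varepsilon$-edge and $\eta(u)=a\,\eta(v)$ for each edge $u\xrightarrow av$.

A walk may use edges in either direction. Its **label** has an opening bracket $a$ for each $a$-edge used backwards, and a closing bracket $a^{-1}$ for each one used forwards. Brackets are not cancelled. A **trail** is a walk that uses no edge twice.

For a word $w$ of brackets, let $\delta(w)$ be the number of opening brackets minus the number of closing ones. Call $w$ **nested** if $\delta(w)=0$ and no prefix has negative $\delta$. A **mismatch** is a word $a\,v\,b^{-1}$ with $v$ nested and $a\ne b$.

The nesting requirement is hard to control in a grammar, so we replace it by an additive quantity. Read $w$ starting at a level $y\in\mathbb Z$, going up by one at each opening bracket and down by one at each closing bracket.

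**Definition 3.** The **flux** $F_a(w,y)$ is the number of occurrences of $a$ leading from level $0$ to level $1$, minus the number of occurrences of $a^{-1}$ leading from level $1$ to level $0$. The word $w$ is **faulty** if $\delta(w)=0$ and $F_a(w,0)\ne0$ for some $a$.

Note that
$$F_a(uv,y)=F_a(u,y)+F_a(v,y+\delta(u)),$$
and that $F_a(w,y)=0$ if $|y|>|w|$.

**Lemma 4.**

1. *Every faulty word contains a mismatch as a factor.*
2. *A word graph has no solution if it has a closed walk with $\delta\ne0$ or a walk labelled by a mismatch.*
3. *A word graph with no solution has a closed trail with $\delta\ne0$ or a trail with a faulty label.*

**Proof:** (1) Since the word begins and ends at level $0$, its steps between levels $0$ and $1$ come in pairs: one step up, a nested word, and one step down. If each pair carries a single letter, all fluxes vanish.

(2) In a solution, reading $a$ puts $a$ in front of the current word, and reading $a^{-1}$ removes it. So closed walks have $\delta=0$, and the two ends of a walk with a nested label carry the same word. Given a mismatch, one word would begin with both $a$ and $b$.

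(3) Call a walk *simple* if it has no nonempty closed subwalk other than itself. A simple walk is a trail unless it goes back and forth along one edge, and in that case $\delta$ and all fluxes vanish. If some closed walk has $\delta\ne0$, then a shortest one is simple and we are done. So assume that all closed walks have $\delta=0$.

Suppose that no walk is labelled by a mismatch. Write $u\approx v$ if some walk from $u$ to $v$ has a nested label. This is an equivalence containing the $\varepsilon$-edges. If $u\approx v$, $u\xrightarrow au'$ and $v\xrightarrow bv'$, then $a=b$ and $u'\approx v'$. So each class has at most one outgoing edge in the quotient graph. The quotient has no directed cycle, since that would give a closed walk with $\delta<0$. Assigning to each vertex the letters on the maximal directed path from its class gives a solution, a contradiction.

Hence some walk is labelled by a mismatch $avb^{-1}$. This word is faulty, since its $a$-flux is $1$. Take a shortest walk with a faulty label, and suppose that it is not simple. Removing a proper closed subwalk changes no other levels, so either the remaining walk is faulty, or the subwalk contributes a nonzero flux. In the second case the subwalk visits level $0$, and when started there it is itself faulty. Both cases contradict minimality. ∎

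### 4.2 From Skeletons to Word Graphs

Let $\kappa\ge1$ bound the arities in $\mathcal K$. For $j\ge0$, we define a word graph $G_j(S)$ over the alphabet $\mathcal K$. It has a vertex $(v,\pi)$ for each vertex $v$ of $S$ and each $\pi\in\{1,\dots,\kappa\}^*$ with $|\pi|\le j$. This vertex stands for the part of $v$ reached by skipping unary constructors and following $\pi$ at forks. We identify $v$ with $(v,\varepsilon)$. The edges are as follows.

- **(E1)** An equation $u=v$ gives an $\varepsilon$-edge between $(u,\pi)$ and $(v,\pi)$ for every $\pi$.
- **(E2)** A vertex $v=K(v')$ gives an edge $v\xrightarrow Kv'$, and an $\varepsilon$-edge between $(v,\pi)$ and $(v',\pi)$ for every $\pi\ne\varepsilon$.
- **(E3)** A vertex $v=K(v_1,\dots,v_m)$ with $m\ne1$ gives an edge $v\xrightarrow Kv^\bullet$ to a new vertex. It also gives an $\varepsilon$-edge between $(v,i\pi)$ and $(v_i,\pi)$ for $1\le i\le m$ and $|\pi|<j$.

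**Lemma 5.** *Vertices $u,v$ of $S$ are connected in $G_j(S)$ iff $u\equiv_jv$. Moreover, if $u\equiv_{j-1}v$ are forks, then their $i$th children are connected in $G_j(S)$ by $\varepsilon$-edges alone.*

**Proof:** The vertices $v^\bullet$ have degree one and can be ignored. The case $j=0$ is immediate. Let $j>0$, and assume the lemma for $j-1$.

The map $(x,\pi)\mapsto(x,\pi i)$ sends edges of $G_{j-1}(S)$ to $\varepsilon$-edges of $G_j(S)$. So for forks $u\equiv_{j-1}v$, there is a path of $\varepsilon$-edges $u_i,(u,i),\dots,(v,i),v_i$. This proves the second statement and the "if" direction.

Conversely, cut a path from $u$ to $v$ at the vertices with $\pi=\varepsilon$. Each piece is either a single edge from (E1) or (E2), or has the form $x_i,(x,i),\dots,(y,i'),y_{i'}$ with forks $x,y$. Edges between vertices with nonempty $\pi$ preserve the last index of $\pi$, so $i=i'$. Deleting that index gives a path from $x$ to $y$ in $G_{j-1}(S)$. Hence $x\equiv_{j-1}y$ and $x_i\equiv_jy_i$. ∎

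Fix $d$. Call $S$ **cyclic** if there is a nonempty cyclic sequence of forks in which each fork is $\equiv_d$-equivalent to a child of its predecessor.

**Lemma 6.** *If $E(S)$ is unifiable, then $G_d(S)$ has a solution and $S$ is not cyclic. If $S$ has rank at most $d$, the converse holds as well.*

**Proof:** Let $\Theta$ be a unifier. By Lemma 2, the fork depth would strictly decrease around a cyclic sequence, so there is none.

For a type $\tau$, put $\tau|_\varepsilon=\tau$. Put $\tau|_{i\pi}=\tau_i|_\pi$ if removing the leading unary constructors of $\tau$ leaves $K(\tau_1,\dots,\tau_m)$ with $i\le m$; otherwise $\tau|_{i\pi}$ is undefined. Let $\eta(v,\pi)$ list the leading unary constructors of $v\Theta|_\pi$, followed by the next constructor if there is one. Use the empty word where this type is undefined, and at each $v^\bullet$. This assignment satisfies (E1)–(E3).

For the converse, let $\eta$ be a solution. For a vertex $v$ of $S$, let $\mathit{pre}(v)$ be the longest prefix of $\eta(v)$ consisting of unary constructors. The letter after this prefix, or its absence, is preserved along $\varepsilon$-edges and edges with unary labels. By Lemma 5, it is constant on each $\equiv_d$-class. A vertex with a constructor $K$ of arity other than one has an empty prefix followed by $K$. Thus all such vertices in one class have the same constructor.

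Let $\mathit{val}(v)$ be obtained by applying the constructors $\mathit{pre}(v)$ to the *base* of the class of $v$. If the class contains a vertex $K(v_1,\dots,v_m)$ with $m\neq1$, its base is $K(\mathit{val}(v_1),\dots,\mathit{val}(v_m))$. Otherwise its base is a fixed new parameter. The recursion is well-founded because $S$ is not cyclic.

The base does not depend on the vertex chosen. Indeed, two forks in one class are $\equiv_{d-1}$-equivalent by the bound on the rank. By Lemma 5, their corresponding children have the same class and the same word under $\eta$.

It follows that $\mathit{val}$ commutes with all constructors and agrees on the two sides of each equation. Its restriction to the parameters unifies $E(S)$. ∎

### 4.3 Finding Faulty Words

A trail may enter the same subtree of a skeleton several times, so we need grammars that generate tuples of words. A **tuple grammar** is an ordered, non-deleting multiple context-free grammar [18]. Each nonterminal has a **dimension** $e\ge0$, and the start symbol has dimension $1$. The rules have the form
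$$X(\alpha_1,\dots,\alpha_e)\leftarrow Y_1(\bar x_1),\dots,Y_m(\bar x_m).$$
The variables on the right are distinct, and the $\alpha_j$ are words of brackets and these variables. Each variable occurs exactly once in $\alpha_1\cdots\alpha_e$, and those of each $\bar x_i$ occur in their given order.

A derivation tree yields a tuple $(w_1,\dots,w_e)$ by substitution. Its **profile** is $(\delta(w_1),\dots,\delta(w_e))$. A **context** is a derivation tree with one hole. It is a **pump** if its root and its hole carry the same nonterminal.

A context from the start symbol with a hole $X$ yields a word $w_0x_1w_1\cdots x_ew_e$. To treat such contexts as trees, we add a nonterminal $\hat X$ that generates exactly these tuples $(w_0,\dots,w_e)$. For the start symbol $X_0$, add the rule $\hat X_0(\varepsilon,\varepsilon)\leftarrow$. For each original rule as above and each $i$, add
$$\hat Y_i(\bar\gamma)\leftarrow\hat X(y_0,\dots,y_e),\ (Y_j(\bar x_j))_{j\ne i},$$
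where $\bar\gamma$ lists the pieces obtained by cutting $y_0\alpha_1y_1\cdots\alpha_ey_e$ at the variables $\bar x_i$. This increases the size polynomially and the largest dimension by one, and it leaves the language unchanged.

Let $g$ be the size and $r$ the largest dimension of the enlarged grammar, and put $N=4^rg$. In this subsection, **small** means bounded by a suitable fixed polynomial in $N$. A tree or context is **compact** if it has a small number of distinct subtrees. A tree is **flat** if it arises from a compact tree by inserting a small number of powers $U^z$ of compact pumps. The exponents $z$ are unrestricted.

The next lemma refines the usual proof of Parikh's theorem [15].

**Lemma 7.** *For every derivation tree, there is a flat tree with the same root nonterminal and the same profile.*

**Proof:** Annotate each node with the map sending each of its components to the component of the root in which it ends up. These maps are monotone, so there are at most $4^r$ for each nonterminal. Hence there are at most $N$ annotated nonterminals and at most $N$ annotated rules. Give each annotated rule a weight in $\mathbb Z^r$, whose $j$th entry is $\delta$ of the brackets it contributes to component $j$ of the root. The profile, padded with zeros, is the sum of the weights of the rules used.

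Put $H=N(N+1)+1$, and suppose that a longest branch has more than $H$ nodes. Among its lowest $H$ nodes, some annotated nonterminal occurs $N+2$ times. These occurrences delimit $N+1$ disjoint pumps of height at most $H$. Mark one occurrence of each annotated nonterminal in the tree. One of the pumps has no marked node, and we remove it.

Repeating this leaves a tree $T_0$ of height at most $H$ that still contains every annotated nonterminal of the original tree. The weights of the removed pumps have entries of absolute value at most $N^{H+1}$. By (R1), their sum is a nonnegative integer combination of a small number of them. Inserting the corresponding powers into $T_0$ restores the profile.

It remains to make $T_0$ and these pumps compact without changing their roots or their multisets of annotated rules. We regard a hole as a rule with an empty body. Working upwards, we build for each depth and each annotated nonterminal a list of new trees, as many as there were such nodes at that depth.

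Suppose that a rule was used $c$ times at depth $i$. Allot to each of its body positions an interval of length $c$ in the appropriate list of depth $i+1$, so that all these intervals together partition the lists. The $j$th new tree for this rule takes the $j$th entry of each of its intervals. Place the trees for one rule consecutively in their list.

Call two adjacent unequal entries of a list a *break*. A break at depth $i$ either separates the trees of two rules, or is caused by a break at depth $i+1$. Each break at depth $i+1$ causes at most one. So there are $O(NH)$ breaks per depth, and $O(NH^2)$ distinct subtrees in all. ∎

**Proposition 8.** *There is a nondeterministic algorithm, running in time polynomial in $N$, that accepts a tuple grammar if it generates a faulty word, and accepts it only if it generates a word containing a mismatch.*

**Proof:** Let $w$ be a generated word with $\delta(w)=0$ and $F_a(w,0)\ne0$. We write $F$ for $F_a$, and omit the level when it is $0$. We first show that some generated faulty word has a short description.

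*Step 1: a faulty word made of flat trees.* Fix a derivation tree of $w$. For each node $\nu$, with nonterminal $X$ say, use Lemma 7 to choose

- a flat tree $T_\nu$ for $X$ with the profile of the subtree at $\nu$, and
- a flat tree $C_\nu$ for $\hat X$ with the profile of the context of $\nu$.

Let $A_\nu$ be the word obtained by interleaving the tuples of $C_\nu$ and $T_\nu$. Let $B_\nu$ be obtained in the same way, with $T_\nu$ replaced by the rule at $\nu$ applied to the trees $T_\mu$ of the children $\mu$ of $\nu$. Both words are generated, and both have $\delta=0$.

Let $c_\nu$ be the flux contributed in $w$ by the brackets of the rule at $\nu$. Let $f_\nu$ be the total flux of the components of $T_\nu$, each started at the level of its counterpart in $w$. Since all profiles agree, every component in $A_\nu$ and $B_\nu$ starts at the same level as its counterpart in $w$, and so does every bracket of the rule in $B_\nu$. The contributions of $C_\nu$ cancel, and so
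$$F(B_\nu)-F(A_\nu)=c_\nu+\sum_{\mu\text{ child of }\nu}f_\mu-f_\nu .$$
Summing over all nodes gives
$$F(w)=f_{\rm root}+\sum_\nu\bigl(F(B_\nu)-F(A_\nu)\bigr).$$
Hence the word of $T_{\rm root}$, or some $A_\nu$ or $B_\nu$, has nonzero flux. Call this faulty word $w^*$. It is assembled from a small number of flat trees.

*Step 2: dependence on the exponents.* A pump $U$ defines a substitution $\sigma$ that sends $x_j$ to the $j$th component of its yield. Put $\varphi(i)=j$ if $x_i$ occurs in $\sigma(x_j)$. The map $\varphi$ is monotone, so each sequence $i,\varphi(i),\varphi^2(i),\dots$ is monotone and reaches a fixed point within $r$ steps.

If $j$ is not a fixed point, then $\sigma^r(x_j)$ contains no variable, so $\sigma^{r+z}(x_j)=\sigma^r(x_j)$. If $j$ is a fixed point, then $\sigma(x_j)=\lambda x_j\rho$, where no variable in $\lambda$ or $\rho$ has a fixed point as its index. Therefore
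$$\sigma^{r+z}(x_j)=\sigma^r(\lambda)^z\;\sigma^r(x_j)\;\sigma^r(\rho)^z .$$

In $w^*$, keep the exponents below $r$ fixed and write the others as $r+z_i$. As no rule copies a variable, we obtain a family of words
$$w(\bar z)=v_0\,u_1^{z_{i_1}}\,v_1\cdots u_m^{z_{i_m}}\,v_m ,$$
all of which are generated. Here $m$ and the number of exponents are small. All $u_j$ and $v_j$ have length at most some $B$ with $\log B$ small. Moreover, $w^*=w(\bar z^*)$ for some $\bar z^*$.

*Step 3: bounding the exponents.* Let $s_j=\delta(u_j)$. The levels $y_j$ and $y_j'$ before and after the $j$th power are affine functions of $\bar z$. The factor $v_j$ contributes the flux $F(v_j,y'_j)$, where $y_0'=0$. If $s_j=0$, the $j$th power contributes $z_{i_j}F(u_j,y_j)$. Otherwise it contributes
$$\Phi_j(y_j)-\Phi_j(y_j'),\qquad\text{where }\ \Phi_j(y)=\sum_{l\ge0}F(u_j,y+ls_j).$$
This sum has at most $2B+1$ nonzero terms. We have $\Phi_j(y)-\Phi_j(y+s_j)=F(u_j,y)$. So on each of the half-lines $y>B$ and $y<-B$, the value $\Phi_j(y)$ depends only on $y$ modulo $s_j$.

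Constrain each level $y_j$ and $y_j'$ with $j\ge1$ as follows. If its value at $\bar z^*$ lies in $[-B,B]$, it must keep that value. Otherwise it must stay on the same half-line and, if $s_j\ne0$, in the same residue class modulo $s_j$. Under these constraints, $F(w(\bar z))$ is an affine function of $\bar z$. Require also that $\delta(w(\bar z))=0$, and that this function is $\ge1$ or $\le-1$, whichever holds at $\bar z^*$.

With extra unknowns for the congruences, this is a linear system of small binary length. It is solvable, since $\bar z^*$ meets the constraints. By (R2), $w(\bar z)$ is faulty for some $\bar z$ of small binary length.

*Step 4: the algorithm.* Guess a description of such a word: the compact trees and pumps with equal subtrees shared, the paths to the insertion points, the exponents in binary, and the way the flat trees are assembled. Every well-formed guess describes a generated word.

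The yield of a context is given by at most $2r$ bracket words and the positions of its variables. Applying a rule or composing two contexts computes these words by a small number of concatenations. Treat each shared subtree once, treat the nodes on the insertion paths individually, and compute powers by repeated squaring. This defines the guessed word by a small number of concatenations.

Finally, test this word for a mismatch. A word without mismatch reduces, by cancelling factors $bb^{-1}$, to closing brackets followed by opening brackets. Process the concatenations in order, and keep these two parts of each word in a composition system, with the opening part reversed. For a concatenation $uv$, compare the letters of the reversed opening part of $u$ with those of the closing part of $v$, up to the shorter length. If they differ, there is a mismatch and we accept. Otherwise the two parts of $uv$ are obtained by cutting and concatenating. By (R3), this takes polynomial time. By Lemma 4(1), a faulty guess is accepted. ∎

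### 4.4 The Decision Procedure

The **width** of $(P,Q)$ is the largest number of parameters in one of its type clauses or in the declared type of one of its predicates. The input of the decision problem is the set of type clauses, with types written as terms.

**Theorem 9.** *For every finite $\mathcal K$ and every fixed $d\ge0$, $d$-unifiability is decidable. It is in coNEXPTIME, and in coNP for inputs of bounded width. In particular, these bounds hold for type unifiability if all constructors have arity at most one.*

**Proof:** Let the input have size $n$ and width at most $k$, where $1\le k\le n$. We recognise the inputs that are *not* $d$-unifiable in nondeterministic time $n^{O(1)}2^{k^{O(1)}}$.

*Cutting the clauses.* Let $\bar u$ be the parameters of a type clause. Split a long body by repeatedly replacing all but its first atom by a new atom $q(\bar u)$, whose only clause has the replaced atoms as its body. Then replace each non-parameter argument $\tau=K(\tau_1,\dots,\tau_m)$ by a new parameter $z$, and add an atom $q_\tau(z,\bar u)$ to the body. The only clause for $q_\tau$ has the head $q_\tau(K(\tau_1,\dots,\tau_m),\bar u)$, in which the non-parameter $\tau_i$ are replaced in the same way.

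We require the nodes for the new predicates to be complete. Old and new skeletons then correspond bijectively. Each old vertex becomes a group of vertices joined by equations, and no fork is added or duplicated. So unifiability and rank are unchanged.

There are now $O(n)$ clauses, each of size $O(k^2)$, with $O(k)$ body atoms of arity $O(k)$. The graph $G_d(S)$ consists of one *local graph* of size $O(k^2)$ for each complete node, joined by the edges (E1). A complete node is joined to its parent by one such edge for each of its $O(k)$ *ports*, where a port is an argument position of its head together with a sequence $\pi$.

*Test 1: rank and cycles.* By Lemma 5, $S$ fails to have rank at most $d$ iff two distinct forks are connected in $G_d(S)$ and, if $d>0$, not connected in $G_{d-1}(S)$. Also, $S$ is cyclic iff some fork is reachable from one of its children, using the edges of $G_d(S)$ in both directions and additional one-way arcs from forks to their children. Both properties concern reachability between two marked vertices in at most three graphs.

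As in Knuth's circularity test [9], we summarise subtrees. A summary records the predicate, whether the root is complete, which marks the subtree contains, and the reachability relations among its marks and the vertices at its ports. There are $2^{O(k^2)}$ summaries for each predicate. The summary of a tree is determined by its root clause, the marks placed in that clause, and the summaries of its immediate subtrees. A least fixpoint computation therefore finds all attainable summaries within the time bound. Accept if some skeleton is cyclic or violates the bound on the rank.

*The grammars of trails.* The following construction is of the kind familiar from [5]. A trail in $G_d(S)$ visits the graph of a subtree in a sequence of maximal segments. Each segment begins at the start of the trail or enters through a port. It finishes at the end of the trail or leaves through a port. No port is used twice, so there are $O(k)$ segments. Call the ordered list of their entries and exits a *pattern*.

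Take a nonterminal for each predicate and pattern, with one component for each segment. Take a rule for each clause, each choice of patterns for its atoms, and each way of assembling segments with the pattern of the head from

- edges of the local graph, each used at most once, and
- the segments of the children together with their port edges, each used exactly once and, for each child, in order.

Consecutive items of a segment must meet at the same local vertex. The rule records the labels of the edges, and a variable for each segment of a child. An incomplete node gives a rule for the empty pattern. The start symbol is `go` with one segment from the start to the end of the trail.

By induction on subtrees, this tuple grammar $\Gamma$ generates exactly the labels of trails in the graphs $G_d(S)$. For closed trails, we obtain a grammar $\Gamma_c$ by restricting the rules whose head pattern contains both ends of the trail. Such a rule must put both ends at the same local vertex, or both into the same child. Given its clause, a rule is described by $k^{O(1)}$ bits. So both grammars have size $n\cdot2^{k^{O(1)}}$ and dimension $O(k)$.

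*Test 2: closed trails.* For each nonterminal of $\Gamma_c$, store up to two different values of $\delta(w_1\cdots w_e)$ for tuples it generates. Apply rules to stored values until nothing more can be stored. The number of updates is at most twice the number of nonterminals, and the values have binary length polynomial in the size of $\Gamma_c$. Since $\delta$ is additive, induction on derivation trees shows that a nonterminal ending with fewer than two stored values has no others. Accept if the start symbol has a nonzero value.

*Test 3: faulty trails.* Run the algorithm of Prop. 8 on $\Gamma$.

If a test accepts, then by Lemmas 4(2) and 6, some skeleton violates the bound on the rank or has non-unifiable equations. Conversely, suppose that $(P,Q)$ is not $d$-unifiable and Test 1 does not accept. By Lemma 6, some $G_d(S)$ has no solution. By Lemma 4(3), Test 2 or Test 3 accepts.

The last statement of the theorem follows from Thm. 3(2). ∎

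## 5 Can the Condition be Improved?

One might hope to go beyond type unifiability, to drop the bound on the rank, or to find a faster test. We consider these in turn.

### 5.1 Conditions on Clause Types

The converse of Thm. 1 fails for individual programs, because an ill-typed combination of clauses may be prevented by a failure of term unification. It does hold for the family of all programs with given type clauses.

**Proposition 10.** *Let declared predicate types and finitely many type clauses be given, including one for* `go`*. One can construct in polynomial time a pair $(P',Q')$ with these type clauses, over suitable function symbols, such that $P'$ has subject reduction wrt. $\{Q'\}$ iff $(P',Q')$ is type unifiable.*

**Proof:** Take a symbol $c_K:u_1,\dots,u_m\to K(u_1,\dots,u_m)$ for each constructor $K$, and a symbol $\mathtt{both}:u,u\to u$. For a type $\tau$, let $[\tau]$ be the term obtained by replacing each $K$ by $c_K$ and each parameter $u$ by a variable $X_u$. Under any variable typing, $[\tau]$ has exactly the type $\tau\Theta$, where $u\Theta$ is the type of $X_u$.

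Each type clause prescribes a type $\tau$ for each argument of each atom. Fill this argument with $\mathtt{both}([\tau],Y)$ in a head and with $\mathtt{both}(Y,[\tau])$ in a body, using a new variable $Y$ each time. The resulting clause has the prescribed most general type.

The term equations of any skeleton have the form $\mathtt{both}(Y,[\sigma])=\mathtt{both}([\tau],Y')$, where $Y$ and $Y'$ occur nowhere else. So every skeleton is proper, and its instantiated atoms contain all the terms $\mathtt{both}([\tau],[\sigma])$. A variable typing that makes these terms well-typed gives a common unifier of all the type equations $\sigma=\tau$. The other direction is Thm. 1. ∎

The head condition, semi-genericity and $d$-unifiability depend only on the predicate declarations and the type clauses. By Prop. 10, any such condition that guarantees subject reduction for all choices of function symbols implies type unifiability. For constructors of arity at most one, Thm. 9 thus decides the weakest condition of this kind.

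### 5.2 Unbounded Rank

The next theorem proves the conjecture of [2] for a given query.

**Theorem 11.** *Let $\mathcal K$ contain a constructor of arity at least two. Given $P$ and $Q$ with their declarations, it is undecidable whether $(P,Q)$ is type unifiable, and whether $P$ has subject reduction wrt. $\{Q\}$. This holds even if $P$ is a single clause with one body atom.*

**Proof:** Let $K$ be such a constructor, and write $\langle\sigma,\tau\rangle$ for $K(\sigma,\tau,\dots,\tau)$. For a parameter $Z$, put $\zeta_0=Z$ and $\zeta_{i+1}=\langle Z,\zeta_i\rangle$. For $i\ne j$, the types $\zeta_i$ and $\zeta_j$ have different sizes under every substitution.

Take an instance of (R4) with function symbols $f_1,f_2,\dots$. Encode each variable as a parameter other than $Z$, and encode $s=f_i(s_1,\dots,s_m)$ as
$$\tilde s=\langle\zeta_i,\langle\tilde s_1,\dots\langle\tilde s_m,Z\rangle\dots\rangle\rangle .$$
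A unifier of a set of term equations encodes to a unifier of the encoded set. Conversely, a unifier of the encoded set remains a unifier after each step of the usual unification algorithm on the original set. That algorithm can then reach neither a clash, which would equate two different $\zeta_i$, nor a failed occur check. So the encoding preserves and reflects unifiability.

Consider the type clauses $\mathtt{go}\leftarrow p(Z,\tilde g)$ and $p(Z,\tilde l)\leftarrow p(Z,\tilde r)$, where $p$ has declared type $(U,V)$. In each skeleton, all copies of $Z$ are equated. Hence all sets $E(S)$ are unifiable iff the derivation of $p(g)$ is infinite. Both claims now follow from (R4) and Prop. 10. ∎

### 5.3 The Cost of the Test

**Theorem 12.** *Let $\mathcal K$ contain two unary constructors, and fix $d\ge0$. Then $d$-unifiability is coNEXPTIME-complete. For each fixed $k\ge3$, it is coNP-complete on inputs of width at most $k$. Both lower bounds hold already for type unifiability of type clauses that use only these two constructors.*

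**Proof:** The upper bounds are given by Thm. 9. For the lower bounds, we construct type clauses over unary constructors $a$ and $b$. We declare each predicate with distinct parameters as its argument types, and Prop. 10 supplies a corresponding program. There are no forks, so by Lemma 6, $E(S)$ is unifiable iff $G_0(S)$ has a solution. By Lemma 4, a disjoint union of paths has a solution iff none of their labels contains a mismatch.

*From tilings to a grammar.* Take an instance of (R5) with colours $0,\dots,C$, where $C\ge1$ and $0$ is white. Number the $L=M^2$ cells row by row, starting from $0$. A tile is *admissible* at a cell if it meets the border and corner conditions there. We may assume that every cell has an admissible tile.

Put $D=2C+1$. For a tile $t$ at a cell $c$, let
$$x(c,t)=t_{\rm right}D^{2c}+t_{\rm bottom}D^{2c+1}+(C-t_{\rm left})D^{2(c-1)}+(C-t_{\rm top})D^{2(c-M)+1},$$
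with $c-1$ and $c-M$ taken modulo $L$. Define $y(c,t)$ by replacing each of the four coefficients $\gamma$ by $C-\gamma$. Put $R=C\sum_{j<2L}D^j$.

Choose an admissible tile for each cell, and let $x$ and $y$ be the sums of the numbers $x(c,t)$ and $y(c,t)$. Each power of $D$ receives two contributions, so $x+y=2R$, and there are no carries in base $D$. The edges that wrap around the square are white. Hence the choice is a tiling iff $x=R$, that is, iff $x\le R$ and $y\le R$. This in turn holds iff the word
$$a^{R+1}\,(a^{-1})^{x}\,b^{y}\,(b^{-1})^{R+1}$$
contains a mismatch.

The following context-free grammar generates these words. Here $\ell$ ranges over the four brackets, $j<2L$, $c<L$, and $t$ is admissible at $c$.
$$\begin{aligned}
&Z_{\ell,0}\to\ell, && Z_{\ell,j+1}\to (Z_{\ell,j})^D,\\
&Y_{\ell,0}\to\ell, && Y_{\ell,j+1}\to Y_{\ell,j}\,(Z_{\ell,j})^C,\\
&X_L\to\varepsilon, && X_c\to(a^{-1})^{x(c,t)}\,X_{c+1}\,b^{y(c,t)},\\
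&&&\mathit{Start}\to Y_{a,2L}\,X_0\,Y_{b^{-1},2L}.
\end{aligned}$$
Each power in the rule for $X_c$ is written as at most $4C$ symbols $Z_{\ell,j}$. By adding nonterminals for suffixes of right-hand sides, we bring all productions into the forms $X\to YZ$ and $X\to\ell$, where $\ell$ is now a bracket or $\varepsilon$. Every nonterminal generates some word. Some nonterminal generates a word containing a mismatch iff $\mathit{Start}$ does, and so iff a tiling exists.

*Bounded width.* For $M$ in unary, the grammar has polynomial size. Translate $X\to YZ$ into
$$X(U,W)\leftarrow Y(U,V),Z(V,W).$$
Translate $X\to a$, $X\to a^{-1}$ and $X\to\varepsilon$ into the facts $X(U,a(U))$, $X(a(U),U)$ and $X(U,U)$, and do likewise for $b$. Add $\mathtt{go}\leftarrow\mathit{Start}(U,V)$.

Every skeleton extends to one without incomplete nodes, and the graphs of the latter are paths labelled by the generated words. So type unifiability fails iff a tiling exists. The width is $3$.

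*Unbounded width.* For $M$ in binary, name the nonterminals by bit strings of polynomial length. Productions can be recognised in polynomial time. By the Cook–Levin construction, we can compute a CNF formula $\psi$, in the bits of three names and some auxiliary variables, that is satisfiable for given names $X,Y,Z$ iff $X\to YZ$ is a production. There are similar formulas $\psi_\ell$ for the productions $X\to\ell$. Let $h$ be three times the largest number of occurrences of a literal in one of these formulas.

Call a pair of argument positions a *contact*. A predicate `sw` has $2h$ positive and $2h$ negative contacts, and two facts. The first fact repeats a parameter within each positive contact, and the second does so within each negative contact. All other parameters are distinct. An `sw` atom thus represents a Boolean variable: a contact connects its two arguments iff the corresponding literal is true.

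A *guard* between parameters $U$ and $U'$ for a formula $D_1\wedge\dots\wedge D_s$ is built as follows. Put $W_0=U$ and $W_s=U'$, and take new parameters $W_1,\dots,W_{s-1}$. For each literal of each $D_i$, fill an unused contact of that literal with $(W_{i-1},W_i)$. The guard connects $U$ and $U'$ by $\varepsilon$-edges if the formula is true, and does not connect them otherwise.

A predicate `nt` has two *end* arguments, and $h$ contacts for each literal over the bits of one name. Its first clause is
$$\mathtt{nt}(U_0,U_5,\dots)\leftarrow\mathtt{nt}(U_1,U_2,\dots),\ \mathtt{nt}(U_3,U_4,\dots),\ \mathtt{sw}(\dots),\dots,\mathtt{sw}(\dots).$$
The contacts of the head represent the bits of $X$, and there is one `sw` atom for every other variable of $\psi$. For each bit of $Y$ or $Z$, we pass $h$ contacts of each sign to the respective `nt` atom, by writing the same new parameters in both places. With the remaining contacts, we place a guard for $\psi$ in each of the three gaps $(U_0,U_1)$, $(U_2,U_3)$ and $(U_4,U_5)$. Unused positions get new parameters.

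For each $\ell$, there is also a clause
$$\mathtt{nt}(U_0,U_3,\dots)\leftarrow e_\ell(U_1,U_2),\ \mathtt{sw}(\dots),\dots,\mathtt{sw}(\dots),$$
with guards for $\psi_\ell$ in the gaps $(U_0,U_1)$ and $(U_2,U_3)$. The predicate $e_\ell$ is defined by the fact for $\ell$ given above. The query consists of one `nt` atom and the `sw` atoms for its name. The whole construction takes polynomial time.

Adding equations preserves non-unifiability, so it suffices to consider skeletons in which all `sw` and $e_\ell$ nodes are complete. Each `nt` node then has a name. Call the node *valid* if it is complete and its formula is true. A valid node represents a production, and all its gaps are bridged. At any other `nt` node, no gap is bridged.

After contracting the $\varepsilon$-edges, which does not affect solvability, $G_0(S)$ is therefore a disjoint union of paths. A path joining two $e_\ell$ nodes crosses a gap of every `nt` node on the tree path between them. So its label is spelled by consecutive leaves of a partial derivation tree made of valid nodes. As every nonterminal generates a word, this label is a factor of a word generated by some nonterminal. Conversely, each derivation tree of the grammar gives a skeleton with a path labelled by its word. Hence type unifiability fails iff a tiling exists. ∎

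## 6 Conclusion

For each $d$, we have given a decidable condition for subject reduction that includes semi-genericity and covers all three programs of [2, Ex. 6]. For constructors of arity at most one, it is exactly type unifiability, the weakest sufficient condition on clause types. Together, Thms. 9 and 11 show that type unifiability for a given query is decidable over $\mathcal K$ if and only if no constructor in $\mathcal K$ has more than one argument.

Some points deserve further study.

- Given the division of argument positions, semi-genericity can be checked clause by clause in polynomial time. Our test examines the type clauses of the whole program, and Thm. 12 shows that its higher worst-case cost is inherent. It would be useful to have intermediate classes suited to separate compilation.
- Our lower bounds use two unary constructors. We have not determined the exact complexity for a single unary constructor together with constants.
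- The reduction to word graphs relies on equations between types. We do not know whether a similar test exists for systems with subtyping [6, 19].

## References

[1] P. Baumann, M. Ganardi, R. Majumdar, R. S. Thinniyam, and G. Zetzsche. Context-bounded verification of context-free specifications. *Proceedings of the ACM on Programming Languages*, 7(POPL), 2023.

[2] P. Deransart and J.-G. Smaus. Well-typed logic programs are not wrong. INRIA Research Report 4082, 2000; arXiv:cs/0012015. Short version in *FLOPS 2001*. All numbering and comparisons refer to this report; we have not seen the later journal version (*Journal of Functional and Logic Programming*, 2002).

[3] P. Devienne, P. Lebègue, and J.-C. Routier. Halting problem of one binary Horn clause is undecidable. In *STACS 1993*, LNCS 665, pages 48–57.

[4] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

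[5] J. Engelfriet and L. Heyker. The string generating power of context-free hypergraph grammars. *Journal of Computer and System Sciences*, 43(2):328–360, 1991.

[6] F. Fages and E. Coquery. Typing constraint logic programs. *Theory and Practice of Logic Programming*, 1(6):751–777, 2001.

[7] C. Hagenah. *Gleichungen mit regulären Randbedingungen über freien Gruppen*. PhD thesis, Universität Stuttgart, 2000.

[8] P. M. Hill and R. W. Topor. A semantics for typed logic programs. In F. Pfenning, editor, *Types in Logic Programming*, pages 1–61. MIT Press, 1992.

[9] D. E. Knuth. Semantics of context-free languages. *Mathematical Systems Theory*, 2:127–145, 1968. Correction in 5:95–96, 1971.

[10] H. Leiß and F. Henglein. A decidable case of the semi-unification problem. In *MFCS 1991*, LNCS 520.

[11] R. Löbel, M. Luttenberger, and H. Seidl. On the balancedness of tree-to-word transducers. In *DLT 2020*; arXiv:1911.13054.

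[12] M. Lohrey. Algorithmics on SLP-compressed strings: a survey. *Groups Complexity Cryptology*, 4(2):241–299, 2012.

[13] A. Mycroft and R. O'Keefe. A polymorphic type system for Prolog. *Artificial Intelligence*, 23:295–307, 1984.

[14] C. H. Papadimitriou. On the complexity of integer programming. *Journal of the ACM*, 28(4):765–768, 1981.

[15] R. J. Parikh. On context-free languages. *Journal of the ACM*, 13(4):570–581, 1966.

[16] W. Plandowski. Testing equivalence of morphisms on context-free languages. In *ESA 1994*, LNCS 855, pages 460–470.

[17] F. Schwarzentruber. The complexity of tiling problems. arXiv:1907.00102, 2019.

[18] H. Seki, T. Matsumura, M. Fujii, and T. Kasami. On multiple context-free grammars. *Theoretical Computer Science*, 88(2):191–229, 1991.

[19] J.-G. Smaus, F. Fages, and P. Deransart. Using modes to ensure subject reduction for typed logic programs with subtyping. In *FSTTCS 2000*, LNCS 1974.

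[20] A. Tozawa and Y. Minamide. Complexity results on balanced context-free languages. In *FoSSaCS 2007*, LNCS 4423.

[21] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.
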